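\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\newtheorem{assumption}{ASSUMPTION}
\newtheorem{lemma}{LEMMA}
\newtheorem{theorem}{THEOREM}
\newtheorem{proposition}{PROPOSITION}
\newtheorem{remark}{REMARK}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathrm I}
\newcommand{\two}{\mathrm{II}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\He}{\mathrm{He}}
\allowdisplaybreaks

\title{Source-Agnostic Certification with Many Contexts:\\ The Earliest Stopping Time and the Cost of Unordered Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stopping rule for contextual learning is source-agnostic if its precision guarantee holds under every adaptive sampling rule. We ask how early such a rule can stop. For Gaussian observations whose unknown means and variances lie in a known compact set, we construct a rule that is valid for any number $m$ of contexts. As $m\to\infty$ with the actions and the precision target fixed, this one rule is first-order optimal on every data stream whose contexts evolve as independent copies, for almost every target. The optimal time is determined by the largest Bayes risk that a sampler who knows the parameters could hide behind the observed law of the data. We give conditions under which it equals the time needed by an oracle, and an example in which it does not. The rule uses the order of the observations, and we show that this order can be worth a polynomial factor. Consider two nearly tied actions with unrestricted means, a tolerance $\delta\le m^{-1/2}$, and an i.i.d.\ log of fixed size that plays an unknown favorite action with probability $3/4$ in each context. An ordered log can be certified with order $\sqrt m/\delta^2$ rows. Every source-agnostic certificate that ignores the order, and hence every one based on the likelihood, needs order $m/(\delta^2\log m)$ rows in the worst case.

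\emph{Key words:} contextual learning, stopping rules, unknown sampling rule, partial identification, sufficient statistics
\end{abstract}

\section{Introduction}

Many operational policies assign an action to each of a large number of stores, customer segments or patient types. The evidence for such a policy is thin in each context and mixed in origin. Part of it is a historical log, part comes from simulation, and part from a live pilot. The analyst who must decide whether it is enough often does not know how the sampling decisions were made.

\citet{Ding} formulated this as a stopping problem with unknown variances. They require the rule to be \emph{source-agnostic}, meaning valid under every adapted sampling process, and they build it from generalized likelihood ratio (GLR) bounds for pairs of actions in each context. Their work leaves open when the evidence really is enough: what is the earliest time at which any source-agnostic rule could stop? The usual optimality theory for GLR rules fixes the instance and lets the error level $\alpha$ tend to zero. It does not apply when $\alpha=0.05$ and the number of contexts $m$ is large.

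The difficulty lies in the quantifiers. A guarantee for every instance and every sampling rule covers sampling rules tailored to the instance, such as that of a manager who knew the stores well. Such a sampler can recognize noise and react to it. With many contexts, most of these reactions leave a statistical trace. An optimal rule should detect those and pay only for the others.

Our contributions are as follows.

First, we determine the earliest stopping time for both the context-wise and the aggregate precision measure, with Gaussian observations and a compact parameter set. Our rules are valid for every $m$ and every sampling rule (Theorem~\ref{thm-valid}). If the contexts evolve as independent copies, then for almost every precision target the sample size per context converges to an explicit variational quantity. No source-agnostic rule attains a smaller limit, even one designed for that stream (Theorem~\ref{thm-opt}).

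Second, we compare this time with that of an oracle who knows the law of the stream (Theorem~\ref{thm-price}). After two initial observations per context--action pair, nothing is lost if each later sampling choice is either deterministic or followed by two observations of every action. This is so even if the contexts carry predictions from a simulator of arbitrary bias. Ordinary randomization of the samples can cause a strictly positive loss.

Finally, we show that sufficient statistics do not suffice for source-agnostic certification (Theorem~\ref{thm-order}). For two nearly tied actions, i.i.d.\ logs of fixed size and small tolerances, we find the number of rows needed with and without their order, up to a logarithmic factor. The ratio reaches $m^{1/2-o(1)}$. It reaches $m^{1/3-o(1)}$ even under uniform logging.

\section{Literature Review}

Three lines of work are relevant.

\paragraph{Contextual selection and stopping.}
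The procedures of \citet{Shen} and \citet{Keslin} obtain guarantees from prescribed designs. \citet{Simchi} study asymptotically optimal design for the context-wise measure. For the aggregate measure, \citet{Li} give instance-dependent bounds with a gap that involves the logarithm of the number of policies, which here is of order $m$. \citet{Shah} give worst-case rates for the weighted simple regret, and \citet{Molitor} identifies optimal policies through off-policy confidence sequences. GLR rules that are valid under any sampling rule are developed by \citet{GK}, \citet{KK} and \citet{Jourdan}. The closest work is \citet{Ding}, whose problem we adopt. We know of no earlier characterization of the best source-agnostic rule for a given stream at fixed confidence.

\paragraph{Compound decisions and partial identification.}
Pooling many small decision problems goes back to \citet{Robbins}. \citet{AGT} show that empirical Bayes estimation needs no knowledge of an adaptive design, provided that the design does not depend on the true effects. We allow that dependence, and the posterior is then only partially identified. Our rule combines three ideas from econometrics: Fourier tests of conditional moments \citep{Bierens}, optimization over latent distributions under moment conditions \citep{Schennach}, and randomized minimax-regret decisions \citep{Manski}.

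\paragraph{Adaptive logs and their summaries.}
Adaptive sampling is known to bias sample means \citep{Nie}. A recent preprint \citep{Hist} shows, for estimation from adaptive logs, that a rule given only a histogram can be less accurate than one given the order. Our separation concerns policy certification in a Gaussian model, and its proof constructs a sampler that conceals real gaps from the entire unordered data set. The rate $\sqrt m/\delta^2$ is the classical signal detection rate \citep{Baraud}.

Section~\ref{sec-model} states the problem. Sections~\ref{sec-ordered} and~\ref{sec-unordered} treat ordered and unordered data, and Section~\ref{sec-conc} concludes. The proofs are in the appendix.

\section{Problem Formulation}\label{sec-model}

There are $m$ contexts and $k\ge2$ actions. Context $x$ has a known probability $p(x)$, a known label $u_x$, and an unknown parameter $\theta_x$. A parameter $\theta=(\mu_a,\sigma_a^2)_{a\le k}$ lists the mean and variance of each action. An \emph{instance} is a vector $(\theta_x)_{x\le m}$. At stage $t$, a \emph{sampling rule} chooses a context and an action $(X_t,A_t)$, using past observations and private randomness, and observes $Y_t$.

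\begin{assumption}\label{as-gauss}
Given the past and the choice $(X_t,A_t)=(x,a)$, the observation $Y_t$ is Gaussian with the mean and variance that $\theta_x$ assigns to $a$.
\end{assumption}

\begin{assumption}\label{as-compact}
The parameters lie in $\Theta=([0,1]\times[\sigma_-^2,\sigma_+^2])^k$, with $0<\sigma_-\le\sigma_+<\infty$ known. The labels lie in a compact subset of a Euclidean space, and $p(x)$ is proportional to $w(u_x)$ for a known positive continuous function $w$.
\end{assumption}

Assumption~\ref{as-gauss} holds throughout. Assumption~\ref{as-compact} is dropped in Section~\ref{sec-unordered}. A label may hold features, a weight, or the output of an untrusted simulator. Nothing is assumed about its relation to the parameter.

\paragraph{Precision measures.}
Let $\Delta(\theta,a)=\max_b\mu_b-\mu_a$. For a loss $\ell$ with values in $[0,1]$ and a policy $\pi$, put
\[
L(\pi)=\sum_xp(x)\,\ell(\theta_x,\pi(x)).
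\]
Fix $\delta,\alpha\in(0,1)$. Superscripts $\one$ and $\two$ refer to the losses $\ell^\one=\ind\{\Delta>\delta\}$ and $\ell^\two=\Delta$. A possibly randomized stopping rule $\tau$ with output $\hat\pi$ meets the two measures of \citet{Ding} if, respectively,
\[
\mathcal P_\one:\quad \E\big[\ind\{\tau<\infty\}L^\one(\hat\pi)\big]\le\alpha,
\qquad\qquad
\mathcal P_\two:\quad \PP\big(\tau<\infty,\ L^\two(\hat\pi)>\delta\big)\le\alpha .
\]
It is \emph{source-agnostic} if it does so for all labels, instances and sampling rules.

\paragraph{Records and scenarios.}
The \emph{record} $z_x(t)$ of context $x$ at stage $t$ has the form
\[
z=\big(u;\ (s_1,a_1,y_1),\dots,(s_n,a_n,y_n)\big).
\]
It contains the label and the context's observations in order. The \emph{stamp} $s_i$ is the stage of the $i$th observation divided by $m$. Records with nondecreasing stamps form a Polish space, the disjoint union over $n\ge0$ of closed Euclidean sets. For $i\le n$, define
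\[
V_i=(\theta,u,s_1,\dots,s_i,a_1,\dots,a_i,y_1,\dots,y_{i-1}),
\qquad e_i=(y_i-\mu_{a_i})/\sigma_{a_i}.
\]
A law $Q$ of $(\theta,z)$ is a \emph{scenario} if, for every $i$ and conditionally on $n\ge i$, the residual $e_i$ is standard normal and independent of $V_i$. The stamps, the actions and the decision to end the record may all depend on $\theta$.

The Bayes risk of a scenario, and the worst Bayes risk compatible with a law $\nu$ of the record, are
\begin{equation}\label{eq-R}
B(Q)=\inf_d\frac{\E_Q[w(u)\ell(\theta,d(z))]}{\E_Q\,w(u)},
\qquad
R(\nu)=\sup\{B(Q):\ Q\text{ is a scenario with record law }\nu\}.
\end{equation}
Here $d$ ranges over measurable maps from records to actions, and $\sup\emptyset=0$.

\paragraph{Local streams.}
Speed will be measured on the following class of streams. A \emph{local stream} is a law $P$ of a parameter and an infinite record that satisfies the scenario condition and has $\E\,\#\{i:s_i\le s\}=s$ for all $s\ge0$. The last condition fixes the clock, so that time counts samples per context. The data are obtained by drawing $m$ independent copies and merging their entries in the order of their stamps. The learner sees the labels and the merged sequence $(X_t,A_t,Y_t)$, but neither the clock nor $P$.

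For example, a store's record may begin with a history chosen by an informed manager, continue with simulation runs that react to that store's results, and end with Poisson arrivals and randomized actions.

Let $P_s$ be the scenario obtained by deleting the entries stamped after $s$, and let $\nu_s$ be its record law. Such a deletion maps scenarios to scenarios and cannot lower the Bayes risk. Hence $R(\nu_s)$ is nonincreasing in $s$. Define
\begin{equation}\label{eq-times}
s^\one(\delta,\alpha)=\inf\{s:R^\one(\nu_s)\le\alpha\},
\qquad
s^\two(\delta)=\inf\{s:R^\two(\nu_s)\le\delta\}.
\end{equation}
These functions take values in $[0,\infty]$ and are monotone in each argument, so they are continuous almost everywhere.

\section{Stopping Rules for Ordered Data}\label{sec-ordered}

The rule keeps every assignment of parameters to contexts under which the residuals look like fresh noise. It stops when one policy is good under all of them.

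\subsection{The Certified Loss}

Let $h_1,h_2,\dots$ enumerate the real and imaginary parts of the functions
\begin{equation}\label{eq-tests}
(\theta,z)\mapsto\ind\{n\ge i\}\,e^{\mathrm i\langle\omega,V_i\rangle}\big(e^{\mathrm i\omega'e_i}-e^{-\omega'^2/2}\big),
\end{equation}
for $i\ge1$ and rational $\omega,\omega'$. They are bounded and continuous. By the uniqueness of Fourier transforms,
\begin{equation}\label{eq-iff}
Q\text{ is a scenario}\iff\textstyle\int h_j\,dQ=0\text{ for all }j .
\end{equation}

Let $\mathcal C_t$ be the set of vectors $(G_x)_{x\le m}$ of probability laws on $\Theta$ such that
\begin{equation}\label{eq-set}
\Big|\sum_x\int h_j(\theta,z_x(t))\,G_x(d\theta)\Big|\le\varphi_m:=\sqrt{2m\log(4m^2/\alpha)},\qquad j=1,\dots,m .
\end{equation}
For an upper semicontinuous loss $\ell$, the \emph{certified loss} is
\begin{equation}\label{eq-U}
U_t=\min_{(q_x)}\ \max_{(G_x)\in\mathcal C_t}\ \sum_xp(x)\sum_aq_x(a)\int\ell(\theta,a)\,G_x(d\theta),
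\end{equation}
where each $q_x$ is a distribution on the actions. A maximum over the empty set is $0$. The inner maximum is measurable in the data and continuous in $(q_x)$, so a minimizer can be chosen measurably.

\subsection{Calibration}

Given a tolerance $\epsilon$, stop at
\begin{equation}\label{eq-rule}
\tau=\inf\{t:U_t+\psi_m\le\epsilon\},\qquad \psi_m=\Big(\tfrac12\log(2m/\alpha)\sum_xp(x)^2\Big)^{1/2},
\end{equation}
and draw the actions $\hat\pi(x)$ independently from the minimizing $q_x$. The rule $\tau^\two$ uses $\ell=\Delta$ and $\epsilon=\delta$. The rule $\tau^\one$ uses $\ell=\ind\{\Delta\ge\delta\}$ and $\epsilon=\alpha-\alpha/m$. Neither rule divides an error budget among the contexts.

\begin{theorem}\label{thm-valid}
Under Assumptions~\ref{as-gauss} and~\ref{as-compact}, for every $m$ and all labels, instances and sampling rules, the rule \eqref{eq-rule} satisfies $\PP(\tau<\infty,\ L(\hat\pi)>\epsilon)\le\alpha/m$. In particular, $\tau^\one$ is source-agnostic for $\mathcal P_\one$ and $\tau^\two$ is source-agnostic for $\mathcal P_\two$.
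\end{theorem}

\subsection{The Earliest Stopping Time}

\begin{theorem}\label{thm-opt}
Under Assumptions~\ref{as-gauss} and~\ref{as-compact}, fix a local stream $P$ and the targets $\delta,\alpha$, and let $m\to\infty$.
\begin{enumerate}
\item[(a)] If $s^\two$ is continuous at $\delta$, then $\tau^\two/m\to s^\two(\delta)$ in probability. If $s^\one$ is continuous at $(\delta,\alpha)$, then $\tau^\one/m\to s^\one(\delta,\alpha)$ in probability.
\item[(b)] Let $\tau'$ be any sequence of source-agnostic rules, possibly designed with knowledge of $P$. Then
\[
\limsup_m\PP(\tau'\le sm)\
\begin{cases}
\le\alpha&\text{for }\mathcal P_\two\text{ and }s<s^\two(\delta),\\
<1&\text{for }\mathcal P_\one\text{ and }s<s^\one(\delta,\alpha).
\end{cases}
\]
\end{enumerate}
\end{theorem}

Thus no first-order trade-off between local streams is needed. Knowing the population, the logging policy and the bias of the simulator does not help, as long as the guarantee may not rely on that knowledge. The bound for $\mathcal P_\one$ has a weaker form because that measure is an expectation, which lets a rule gamble on stopping early.

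\begin{remark}\normalfont
Both times in \eqref{eq-times} are finite if every action is almost surely sampled infinitely often. Indeed, choose the action with the best mean over its first $j$ observations. In any scenario, its risk for $\ell^\two$ is at most a constant times the sum of $j^{-1/2}$ and the probability that some action has fewer than $j$ observations. Also $\ell^\one\le\ell^\two/\delta$. By comparison, the $\mathcal P_\two$ boundaries of \citet{Ding} become active only after order $\log m/\log\log m$ observations of each pair.
\end{remark}

\subsection{Comparison with an Oracle}

An oracle that knows and trusts $P$ reaches aggregate risk $\delta$ at time
\[
s^{\mathrm o}(\delta)=\inf\{s:B^\two(P_s)\le\delta\}\le s^\two(\delta).
\]
Any difference comes from scenarios other than $P_s$ that have the same record law.

A \emph{block} consists of $2k$ consecutive entries with a common stamp and the actions $1,1,2,2,\dots,k,k$. Call a record law \emph{checkable} if there is a measurable set $\mathcal D$ of partial records such that, almost surely:
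\begin{itemize}
\item the record begins with a block;
\item after a nonempty initial segment in $\mathcal D$, the next move (a stamp and an action, or the end of the record) is a fixed measurable function of that segment;
\item after any other nonempty initial segment, the record either ends or continues with a block.
\end{itemize}
This covers deterministic adaptive designs that follow an initial block. It also covers blocks that arrive at arbitrary times, even times that depend on $\theta$, and hybrids of the two.

\begin{theorem}\label{thm-price}
Under Assumptions~\ref{as-gauss} and~\ref{as-compact}, the following hold for local streams.
\begin{enumerate}
\item[(a)] A checkable law is the record law of at most one scenario. If $\nu_s$ is checkable, then $R(\nu_s)=B(P_s)$ for every loss. If this holds for all $s\ge2k$, then $s^\two(\delta)\le\max\{2k,s^{\mathrm o}(\delta)\}$.
\item[(b)] Suppose that each record begins with a block stamped at most $2k$. Suppose also that, for some $\gamma>0$ and all $s>s_0\ge2k$, each action goes unobserved in $(s_0,s]$ with probability at most $e^{-\gamma(s-s_0)}$, given the record at $s_0$. Then for $0<\eta<\delta$,
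\[
s^\two(\delta)\le\max\{2k,s^{\mathrm o}(\delta-\eta)\}+\gamma^{-1}\log(1/\eta).
\]
\item[(c)] For $k=2$, there is a stream with initial blocks stamped at most $2k$, whose sampling choices are independent of the parameters and the outcomes, such that $s^\two(\delta)>\max\{2k,s^{\mathrm o}(\delta)\}$ on an interval of values of $\delta$.
\end{enumerate}
\end{theorem}

Part (b) applies to online pilots with persistent exploration, and bounds their cost by an additive logarithm. Part (c) shows that randomization can hurt when it cannot be verified. What looks like a coin toss may have been a reaction to the error in an action that is never sampled again.

For sampling in blocks, independence between contexts is not needed. Say that a sampling rule \emph{works in blocks} if it repeatedly picks a context, in any way, and samples the actions $1,1,\dots,k,k$ there. Let $\pi_t$ be the policy that selects the largest sample mean in each context.

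\begin{proposition}\label{prop-block}
Under Assumptions~\ref{as-gauss} and~\ref{as-compact}, fix $s,\eta>0$ and take $\ell=\Delta$. The following has probability tending to one as $m\to\infty$, uniformly over labels, instances and sampling rules that work in blocks. At every stage $t\le sm$ that ends a block and by which all contexts have been visited,
\[
U_t\le L^\two(\pi_t)+\eta .
\]
\end{proposition}

On this event and for large $m$, the rule $\tau^\two$ has stopped by the first such stage at which the true loss of $\pi_t$ is at most $\delta-2\eta$.

\subsection{Computation}

Problem \eqref{eq-U} is a linear program over measures and needs no enumeration of policies. If $\mathcal C_t\neq\emptyset$, then any $(q_x)$ and any real multipliers $\lambda_j$ give
\[
U_t\le\varphi_m\sum_j|\lambda_j|+\sum_x\max_\theta\Big\{p(x)\sum_aq_x(a)\ell(\theta,a)-\sum_j\lambda_jh_j(\theta,z_x(t))\Big\}.
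\]
The right side is evaluated one context at a time. Using it in \eqref{eq-rule}, with the same $(q_x)$, preserves Theorem~\ref{thm-valid}. We prove no rate of convergence in Theorem~\ref{thm-opt}. The rule implicitly deconvolves Gaussian mixtures, so convergence may be slow.

\section{Certificates for Unordered Data}\label{sec-unordered}

The tests \eqref{eq-tests} use the order of the observations. Under any one sampling rule this is superfluous, since counts, sample means and sample variances are sufficient. We now show that it matters when the guarantee must cover all sampling rules.

In this section $k=2$, $p(x)=1/m$, there are no labels, and the means and positive variances are unrestricted. A \emph{certificate} receives a log of $T$ rows $(X_t,A_t,Y_t)$ and either issues a policy or abstains. It is \emph{valid} if, for every instance and sampling rule, it issues a policy with $L^\two>\delta$ with probability at most $\alpha$. It is \emph{order-free} if it depends only on the multiset of rows and on private randomness. Every certificate based on the likelihood is order-free.

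\subsection{Required Sample Sizes}

We measure power on benign data. Under \emph{$b$-logging}, with $0\le b\le1/4$, the rows are i.i.d., the context is uniform, and each context has a favorite action that is played with probability $\frac12+b$. Let $g_x$ be the difference between the two means in context $x$, and let $\|g\|^2=m^{-1}\sum_xg_x^2$. An instance is \emph{nearly tied} if $\|g\|\le\delta/3$ and all variances are at most one.

Let $T_{\rm ord}$ be the least $T$ at which some valid certificate issues a policy with probability at least $1/2$ under $b$-logging, for all nearly tied instances and all choices of favorites. Define $T_{\rm free}$ in the same way for order-free certificates. Put
\[
\Phi(\delta)=m\big(b\,\delta^{-2}+\delta^{-4/3}\big).
\]

\begin{theorem}\label{thm-order}
Fix $\alpha\in(0,1/5]$. Under Assumption~\ref{as-gauss}, there are positive $c,C,m_0$, depending only on $\alpha$, with the following property. If $m\ge m_0$, $m\delta^4\le1$ and $mb^3\delta^2\le1$, then
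\begin{align*}
c\big(m\log m+\sqrt m/\delta^2\big)&\le T_{\rm ord}\le C\big(m\log m+\sqrt m/\delta^2\big),\\
c\big(\Phi(\delta\sqrt{\log m})+\sqrt m/\delta^2\big)&\le T_{\rm free}\le C\big(\Phi(\delta)+\sqrt m/\delta^2\big).
\end{align*}
The upper bound on $T_{\rm free}$ is attained with counts, sample means and sample variances alone.
\end{theorem}

For $b=1/4$ and $\delta\le m^{-1/2}$, the ratio $T_{\rm free}/T_{\rm ord}$ is at least of order $\sqrt m/\log m$. Confidence intervals formed context by context use $m/\delta^2$ rows up to logarithms. On these logs no order-free method improves on them by more than logarithms, while the order gives a polynomial gain. For uniform logging, $b=0$, and $\delta=m^{-1/4}$, the two sample sizes are $m^{1+o(1)}$ and $m^{4/3+o(1)}$.

\subsection{Concealing a Gap}

The lower bound rests on a construction in one context. Fix integers $n\ge2$ and $d\ge1$, and let $\lambda=d/(n+d)$. In the \emph{null experiment}, the means are equal, the variances are one, and a fair coin decides which action has $n+d$ observations and which has $n$. The \emph{view} consists of the identity of the longer sample, the difference of the sample means, and the two multisets of deviations from the sample means.

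\begin{lemma}\label{lem-hide}
There are absolute constants $c,C>0$ such that the following holds for $m\ge3$ and $0<\zeta\le c\lambda/\log m$. For a suitable $\sigma^2\in[1/2,1]$, let both variances be $\sigma^2$ and let the gap be drawn from $\mathcal N(0,\sigma^2\zeta/n)$. There is a sampling rule that observes each action $n$ times and then gives $d$ more observations to one of them, with these properties:
\begin{enumerate}
\item[(i)] the probability of extending action 1 is a function of the gap and the past noises, with values in $[1/4,3/4]$;
\item[(ii)] $\mathrm{KL}(\text{null view}\,\|\,\text{resulting view})\le C(\zeta^4/n+m^{-2})$.
\end{enumerate}
\end{lemma}

Roughly, the sampler prefers to extend the action whose sample mean has the larger error. This narrows the distribution of the observed difference by as much as the random gap widens it. The sampler can hide a squared gap of order $\lambda/(n\log m)$. Under $b$-logging $\lambda$ is of order $b+n^{-1/2}$, which explains the two terms of $\Phi$. With the order available, one can ignore the extra observations and the device fails.

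\section{Conclusions}\label{sec-conc}

With many contexts and a compact Gaussian model, a local stream becomes sufficient for a source-agnostic guarantee when the risk $R(\nu_s)$ falls to the target. One rule attains this time on all such streams, for almost every target. The results also bear on record keeping. Complete blocks make an unknown design checkable, and reducing a log to its sufficient statistics can multiply the data required by a power of $m$.

These results have limits. Theorem~\ref{thm-opt} is asymptotic, and its lower bound does not cover samplers that couple the contexts. Theorem~\ref{thm-order} concerns logs of fixed size and nearly tied instances, with a tolerance that shrinks with $m$. We have not treated linear models or tested the rules numerically. Choosing a small set of tests \eqref{eq-tests} that works well at moderate $m$ is the main practical question.

\appendix
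\section{Proofs of Theoretical Claims}

\subsection{Proof of Theorem~\ref{thm-valid}}

Fix $h_j$, and let $i$ be its index in \eqref{eq-tests}. The process $M_t=\sum_xh_j(\theta_x,z_x(t))$ moves only when a context receives its $i$th observation. Let $K_t\le m$ count these stages. Given the past and the sampling choice, each increment has mean zero and lies in an interval of length $2$. By Hoeffding's lemma, $\exp(vM_t-v^2K_t/2)$ is a supermartingale for every real $v$. Ville's inequality with $v=\pm\varphi_m/m$ gives
\[
\PP\big(\sup_t|M_t|>\varphi_m\big)\le2e^{-\varphi_m^2/(2m)}=\frac{\alpha}{2m^2}.
\]
Hence, with probability at least $1-\alpha/(2m)$, the point masses at the true parameters belong to $\mathcal C_t$ for all $t$.

If they belong to $\mathcal C_\tau$, then, given the data up to $\tau$, the loss $L(\hat\pi)$ has mean at most $U_\tau$ and is a sum of independent terms in $[0,p(x)]$. By Hoeffding's inequality, it exceeds $U_\tau+\psi_m$ with probability at most $\alpha/(2m)$. This proves the first claim and the claim for $\tau^\two$. For $\tau^\one$, we have $\ell^\one\le\ind\{\Delta\ge\delta\}$, so the expected loss is at most $(\alpha-\alpha/m)+\alpha/m$. \qed

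\subsection{Proof of Theorem~\ref{thm-opt}}

\begin{lemma}\label{lem-limit}
Consider deterministic data sets, with $m\to\infty$, whose empirical record laws converge weakly to $\nu$. For any $(G_x)\in\mathcal C_t$, the laws $Q_m=m^{-1}\sum_xG_x\otimes\delta_{z_x}$ are tight, and each limit point is a scenario with record law $\nu$. Moreover, $\limsup U_t\le R(\nu)$ for every upper semicontinuous loss.
\end{lemma}

\begin{proof}
Tightness holds because $\Theta$ is compact and the record laws converge. For fixed $j$ and $m\ge j$, we have $|\int h_j\,dQ_m|\le\varphi_m/m\to0$. So every limit point is a scenario, by \eqref{eq-iff}.

For the last claim we may assume that $\mathcal C_t\ne\emptyset$. This set is convex and weakly compact. The objective in \eqref{eq-U} is bilinear, continuous in $(q_x)$, and upper semicontinuous in $(G_x)$. The minimax theorem of \citet{Sion} gives $(G_x)\in\mathcal C_t$ with $U_t=\sum_xp(x)\min_a\int\ell(\theta,a)\,dG_x$. For any continuous map $d$ from records to distributions on the actions, it follows that
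\[
U_t\le\frac{\int w(u)\sum_ad_a(z)\ell(\theta,a)\,dQ_m}{\int w(u)\,dQ_m}.
\]
Pass to a subsequence along which $U_t$ tends to its upper limit and $Q_m\to Q$. By the portmanteau theorem, that limit is at most the same ratio under $Q$. Continuous maps $d$ are dense in $L^1(\nu)$ among the measurable ones. Taking the infimum over $d$ gives $\limsup U_t\le B(Q)\le R(\nu)$.
\end{proof}

\emph{Upper bound.} Let $K(s)$ be the total number of entries with clock stamp at most $s$. By the law of large numbers and monotonicity, $K(s)/m\to s$ in probability, uniformly on compact intervals. So the learner's stamps are uniformly close to the clock stamps on such intervals. The records at stage $\lfloor sm\rfloor$ and at clock time $s$ have different lengths in at most $|K(s)-\lfloor sm\rfloor|=o_\PP(m)$ contexts. The empirical record law at stage $\lfloor sm\rfloor$ therefore converges to $\nu_s$ in probability. Lemma~\ref{lem-limit}, applied along almost surely convergent subsequences, gives
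\[
U_{\lfloor sm\rfloor}\le R(\nu_s)+o_\PP(1).
\]
Also $\psi_m\to0$, because $p(x)=O(1/m)$.

Let $s>s^\two(\delta)$. By continuity, there is $\delta'<\delta$ with $s^\two(\delta')<s$. Then $R^\two(\nu_s)\le\delta'$, and $\PP(\tau^\two\le sm)\to1$. Similarly, if $s>s^\one(\delta,\alpha)$, choose $\delta'<\delta$ and $\alpha'<\alpha$ with $s^\one(\delta',\alpha')<s$. Since $\ind\{\Delta\ge\delta\}\le\ind\{\Delta>\delta'\}$, we obtain $\PP(\tau^\one\le sm)\to1$.

\emph{Lower bound.} Let $s<s'$, both smaller than the relevant time in \eqref{eq-times}. There is a scenario $Q$ with record law $\nu_{s'}$ such that $B^\two(Q)>\delta$, or $B^\one(Q)>\alpha$, respectively.

We turn $Q$ into an experiment. Draw the pairs $(\theta_x,u_x)$ independently from their marginal under $Q$. Each context holds a pending move, which is a stamp and an action or the end of its record. The move is drawn from its conditional law under $Q$, given $\theta_x$ and the context's record so far. At each stage, serve the context with the smallest pending stamp, observe a fresh Gaussian outcome, and draw that context's next move. Once all records have ended, sample arbitrarily.

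For each fixed instance and labels, this is a sampling rule. So $\tau'$ keeps its guarantee in this experiment. Because $Q$ is a scenario, the completed pairs $(\theta_x,z_x)$, with their clock stamps, are independent with law $Q$. The visible data up to clock time $s'$ thus have the same law as under $P$. In particular, the event
\[
A=\{\tau'\le sm\le K(s')\}
\]
has the same probability in both experiments. That probability is $\PP(\tau'\le sm)-o(1)$, computed under $P$.

Work in the experiment built from $Q$, and condition on the completed records and on the randomness of $\tau'$. This determines $A$, and it determines $\hat\pi$ on $A$. The parameters remain independent. On $A$, the conditional variance of $L(\hat\pi)$ is therefore at most $\sum_xp(x)^2\to0$. Its conditional mean is at least
\[
\sum_xp(x)\min_a\E_Q[\ell(\theta,a)\mid z_x],
\]
which tends to $B(Q)$ in probability. Hence $L(\hat\pi)\ge B(Q)-o_\PP(1)$ on $A$.

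For $\mathcal P_\two$, this gives $\PP(A)\le\alpha+o(1)$. For $\mathcal P_\one$, it gives $\PP(A)\le\alpha/B^\one(Q)+o(1)$. This proves (b). By Theorem~\ref{thm-valid}, our own rules exceed their targets with probability at most $\alpha/m$. For them the same argument gives $\PP(A)\to0$, which completes (a). \qed

\subsection{Proof of Theorem~\ref{thm-price}}

The law of the outcomes of one block determines the mixing law $G$ of $\theta$. Indeed, their characteristic function at $(t_a,t_a')_{a\le k}$ is
\[
\int\exp\Big(\sum_a\big[\mathrm i(t_a+t_a')\mu_a-\tfrac12(t_a^2+t_a'^2)\sigma_a^2\big]\Big)\,G(d\theta).
\]
The pairs $(t_a+t'_a,\ t_a^2+t_a'^2)$ cover an open set. Since $\Theta$ is compact, the Fourier--Laplace transform of $G$ is entire, so these values determine $G$.

(a) Let $Q$ be a scenario with a checkable record law $\nu$. Write $z^i$ for the initial segment with $i$ entries. Let $M_i$ be the subprobability law of $(\theta,z^i)$ on $\{n\ge i\}$. We show by induction that $\nu$ determines $M_i$ for all $i\ge1$.

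Consider a segment $z^i$ that is empty or lies outside $\mathcal D$. On $\{n>i\}$, a whole block follows almost surely. By the scenario condition, its residuals are independent standard normals given $(\theta,z^i,s_{i+1})$. So $\nu$ determines the law of $\theta$ given $(z^i,s_{i+1})$ and $n>i$. It therefore determines the part of $M_{i+1}$ that lies over such segments. In particular it determines $M_1$. Over nonempty segments in $\mathcal D$, the measure $M_{i+1}$ is obtained from $M_i$ by applying the fixed move and then the Gaussian kernel. This completes the induction.

The restriction of $Q$ to $\{n=i\}$ is $M_i$ minus the projection of $M_{i+1}$. Since $n\ge1$ almost surely, $Q$ is unique. The other claims follow because $P_s$ is a scenario.

(b) Normalize $\E w(u)=1$. Let $d$ be the Bayes action for $P_{s_0}$, computed from the entries stamped at most $s_0$. Let $H$ be the event that $d$ is observed in $(s_0,s]$, and let $Y$ be the first such observation. Consider any scenario $Q$ with record law $\nu_s$.

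The initial block determines the law of $(\theta,u)$, and hence $\E_Q[w\max_a\mu_a]$. On $\{n\ge i\}$, the event that entry $i$ supplies $Y$ is determined by $V_i$. Summing over $i$ gives $\E_Q[w\mu_d\ind_H]=\E_Q[wY\ind_H]$, which depends only on $\nu_s$. The remaining term $\E_Q[w\mu_d\ind_{H^c}]$ lies in $[0,e^{-\gamma(s-s_0)}]$. Comparing the risks of $d$ under $Q$ and $P_s$ yields
\[
R^\two(\nu_s)\le B^\two(P_{s_0})+e^{-\gamma(s-s_0)}.
\]
Take $s=s_0+\gamma^{-1}\log(1/\eta)$ and let $s_0$ decrease to $\max\{2k,s^{\mathrm o}(\delta-\eta)\}$.

(c) Let the label be constant, let both variances be $\sigma_+^2$, and let $\mu_1,\mu_2$ be independent and uniform on $\{0,1\}$. Each context receives a block at a uniform time in $[0,4]$. It receives one more observation of action 2 at an independent uniform time in $(4,5]$. After time 5, observations arrive at unit Poisson rate with uniform actions. At time $9/2$, the extra observation is present with probability $1/2$.

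Let $q_a$ be the posterior mean of $\mu_a$ after the block, and let $q_2'$ be that of $\mu_2$ after the extra observation. Put $S=\operatorname{sign}(q_1-q_2)$ and $v=q_1(1-q_1)$. For $0\le\xi\le1$, obtain a scenario $Q_\xi$ from $P_{9/2}$ by taking the extra observation with probability $\frac12(1+\xi S(\mu_1-q_1))$.

Given the block, $\mu_1-q_1$ is centered and independent of $\mu_2$. So the record law and the posterior of $\mu_2$ are unchanged. The posterior mean of $\mu_1$ becomes $q_1+\xi Sv$ with the extra observation and $q_1-\xi Sv$ without it. Therefore
\[
B^\two(Q_\xi)=\tfrac34-\tfrac12\E\max\{q_1+\xi Sv,\,q_2'\}-\tfrac12\E\max\{q_1-\xi Sv,\,q_2\}.
\]
Ties have probability zero, so the derivative at $\xi=0$ is
\[
\tfrac12\E\big[v\,\ind\{\operatorname{sign}(q_1-q_2')\ne S\}\big]>0 .
\]
Hence $R^\two(\nu_{9/2})>B^\two(P_{9/2})$. For $\delta$ strictly between these values, $s^\two(\delta)\ge9/2$. Since $B^\two(P_s)$ is affine in $s$ on $[4,5]$, we also have $s^{\mathrm o}(\delta)<9/2$. \qed

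\subsection{Proof of Proposition~\ref{prop-block}}

For a suitable constant $C$, the following event has probability tending to one uniformly: the true parameters satisfy \eqref{eq-set} at all stages, and $\sum_{t\le sm}Y_t^2\le Cm$. We show that for large $m$ the claimed inequality holds on this event.

Otherwise, there is a sequence of instances and data sets from this event that violate it. Their empirical record laws are tight, since the average length and the average sum of squares of a record are bounded. Pass to a subsequence along which $m^{-1}\sum_x\delta_{(\theta_x,z_x)}$ converges to a law $Q$ with record law $\nu$. By Lemma~\ref{lem-limit}, $Q$ is a scenario.

Stamps within a block differ by at most $2k/m$. So $\nu$ is carried by nonempty concatenations of blocks, and it is checkable. Lemma~\ref{lem-limit} and Theorem~\ref{thm-price}(a) give $\limsup U_t\le B^\two(Q)$. Under $Q$, sample means are tied with probability zero, because the outcomes of each block have a density. So the rule that picks the largest sample mean is $Q$-almost everywhere continuous. Hence $L^\two(\pi_t)$ converges to the risk of that rule under $Q$, which is at least $B^\two(Q)$. This is a contradiction. \qed

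\subsection{Proof of Lemma~\ref{lem-hide}}

For a centered Gaussian variable $F$ with variance $v$, write $[F]_j=v^{j/2}\He_j(F/\sqrt v)$, where $\He_j$ is the probabilists' Hermite polynomial. We use four standard facts \citep[Chapters 3--4]{Janson}.
\begin{itemize}
\item If $F'$ is the conditional mean of $F$ given a jointly Gaussian vector, then the conditional mean of $[F]_j$ is $[F']_j$.
\item For independent standard normals $D,J$, we have $[rD+r'J]_j=\sum_l\binom jl r^{j-l}r'^l\He_{j-l}(D)\He_l(J)$.
\item For jointly Gaussian standard normals $J,J'$, we have $\E[\He_l(J)\He_l(J')]=l!\,(\E JJ')^l$.
\item For $|\gamma v|<1$, the density of $\mathcal N(0,v(1+\gamma v))$ relative to $\mathcal N(0,v)$, evaluated at $F$, is
\begin{equation}\label{eq-wick}
E_\gamma(F)=(1+\gamma v)^{-1/2}\exp\Big(\frac{\gamma F^2}{2(1+\gamma v)}\Big)=\sum_{j\ge0}\frac{(\gamma/2)^j}{j!}[F]_{2j}.
\end{equation}
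The series converges in $L^2$, and the squared norm is $(1-\gamma^2v^2)^{-1/2}$.
\end{itemize}
Below, $C$ denotes absolute constants.

\emph{Step 1: coordinates.} Put $\rho=1-\lambda$ and $V=\zeta+1+\rho$. Divide the noises by $\sigma$, which is chosen in Step 2. For the first $n$ noises of action $a$, let $Z_a$ be $\sqrt n$ times their mean, and let $S_a^0$ be their sum of squared deviations. Let $\Gamma\sim\mathcal N(0,\zeta)$ be the gap times $\sqrt n/\sigma$. Define
\[
F_1=\Gamma+\rho Z_1-Z_2,\qquad F_2=\Gamma+Z_1-\rho Z_2 .
\]
Both have variance $v=\zeta+1+\rho^2$.

The \emph{base experiment} has this gap and variance, but extends an action chosen by a fair coin. Suppose that it extends action 1, and let $Z'$ be the standardized mean of the $d$ new noises. Set
\[
D=\frac{F_1+\sqrt{\rho\lambda}\,Z'}{\sqrt V},\qquad J=\sqrt\lambda\,Z_1-\sqrt\rho\,Z' .
\]
Then $D$ is the standardized difference of the sample means, and it is independent of both vectors of deviations. The variable $J$ is a contrast of the $n+d$ noises of action 1, with a coefficient vector $\mathbf w$ of unit length and zero sum. Given $D$ and the ordered deviations, $F_a$ has conditional mean $r_aD+r_a'J$, where
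\[
r_1=\frac{v}{\sqrt V},\quad r_2=\frac{\zeta+2\rho}{\sqrt V},\quad r_1'=\rho\sqrt\lambda,\quad r_2'=\sqrt\lambda .
\]
Direct calculation gives
\begin{equation}\label{eq-r}
r_1-r_2=\frac{\lambda^2}{\sqrt V},\qquad
r_1^2-r_2^2=\frac{\lambda^2(2\zeta+(1+\rho)^2)}V,\qquad
\chi:=\frac{r_2'^2-r_1'^2}{r_1^2-r_2^2}=\frac{(1+\rho)V}{2\zeta+(1+\rho)^2}\in(0,1].
\end{equation}

\emph{Step 2: the sampling rule.} Let $f_1=n+d-1$, $f_2=n-1$ and $f=f_1+f_2$. Define $\beta,\kappa$ by the linear equations
\begin{equation}\label{eq-bk}
1+\beta=(1+\kappa)(1-\zeta/V),\qquad \kappa f=-\beta\chi .
\end{equation}
Their solution has $-\zeta\le\beta<0$ and $0<\kappa\le\zeta/f$. Take $\sigma^2=1/(1+\kappa)$. With $\gamma_i=\beta r_1^{-2}(r_2/r_1)^{2i}$, put
\begin{equation}\label{eq-h}
h=\sum_{i\ge0}\big(E_{\gamma_i}(F_1)-E_{\gamma_i}(F_2)\big)-\frac\kappa2(S_1^0-S_2^0).
\end{equation}
Let $\bar h$ be $h$ clipped to $[-1/2,1/2]$. The rule extends action 1 with probability $(1+\bar h)/2$, so (i) holds. Exchanging the actions maps $(F_1,F_2)$ to $(-F_2,-F_1)$ and $h$ to $-h$. It is therefore enough to analyze the views in which action 1 is extended.

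\emph{Step 3: clipping is negligible.} Each $\gamma_i$ is negative and small, so $E_{\gamma_i}(F)$ is Lipschitz in $F^2$ with constant $C|\gamma_i|$. Also $\sum_i|\gamma_i|=|\beta|/(r_1^2-r_2^2)\le C\zeta/\lambda^2$, and $F_1-F_2=-\lambda(Z_1+Z_2)$. Hence
\[
|h|\le\frac{C\zeta}{\lambda}\Big(\Gamma^2+Z_1^2+Z_2^2+\frac{S_1^0+S_2^0}{n}\Big).
\]
The expression in parentheses has an exponential tail with absolute constants. Since $\zeta/\lambda\le c/\log m$, a small enough $c$ gives $\|h-\bar h\|_2\le C/m$.

\emph{Step 4: the effect on the view.} Expectations and norms now refer to the base experiment with action 1 extended. By \eqref{eq-wick}, the series in \eqref{eq-h} equals
\[
\sum_{j\ge1}a_j\big([F_1]_{2j}-[F_2]_{2j}\big),\qquad
a_j=\frac{(\beta/2)^j}{j!\,(r_1^{2j}-r_2^{2j})},\qquad |a_j|\le\frac{(C\zeta)^j}{j!\,\lambda^2}.
\]
The rearrangement is absolutely convergent in $L^2$. Given $D$ and the ordered deviations, this series has conditional mean
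\begin{equation}\label{eq-expand}
\sum_{j\ge1}\sum_{l=0}^{2j}a_j\binom{2j}l\big(r_1^{2j-l}r_1'^l-r_2^{2j-l}r_2'^l\big)\He_{2j-l}(D)\He_l(J).
\end{equation}

Conditioning further on the view averages over permutations of the deviations. Let $S_a$ be the final standardized sum of squared deviations of action $a$, so that $S_2=S_2^0$. Permutation averages give
\[
\E[J\mid\text{view}]=0,\qquad \E[J^2\mid\text{view}]=S_1/f_1,\qquad \E[S_1^0\mid\text{view}]=f_2S_1/f_1 .
\]
If $\mathbf w'$ is a uniformly permuted copy of $\mathbf w$, then for $l\ge2$,
\begin{equation}\label{eq-perm}
\big\|\E[\He_l(J)\mid\text{view}]\big\|_2^2=l!\,\E\langle\mathbf w,\mathbf w'\rangle^l\le l!\,\E\langle\mathbf w,\mathbf w'\rangle^2=l!/f_1 .
\end{equation}
The terms of \eqref{eq-expand} fall into four groups.
\begin{itemize}
\item The terms with $l=0$ sum to $E_\beta(D)-1$.
\item The terms with $l=1$ have mean zero given the view.
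\item The term with $j=1$, $l=2$ is $\frac12\kappa f\,\He_2(J)$, by \eqref{eq-bk}. Together with the last term of \eqref{eq-h}, it has conditional mean $\frac\kappa2(S_1+S_2-f)$.
\item For $j,l\ge2$, the difference in parentheses is $\lambda^{l/2}(r_1^{2j-l}\rho^l-r_2^{2j-l})$. By \eqref{eq-r}, its absolute value is at most $C^j\lambda^2$. Use \eqref{eq-perm}, the independence of $D$ and the deviations, and $\sqrt{(2j-l)!\,l!}\le2^jj!$. The conditional means of these terms then have total $L^2$ norm at most $\sum_{j\ge2}(C\zeta)^j/\sqrt{f_1}\le C\zeta^2/\sqrt n$.
\end{itemize}
Consequently,
\begin{equation}\label{eq-match}
\Big\|1+\E[h\mid\text{view}]-E_\beta(D)-\frac\kappa2(S_1+S_2-f)\Big\|_2\le\frac{C\zeta^2}{\sqrt n}.
\end{equation}

\emph{Step 5: comparison with the null.} In the null experiment, $D$ has variance $(1+\rho)/(\sigma^2V)=1+\beta$. The $f$ orthonormal coordinates of the standardized deviations have variance $1+\kappa$. So the null view has density $\Lambda=E_\beta(D)\Lambda'$ relative to the base, where $\Lambda'$ is a product of $f$ independent factors $E_\kappa$. Using $\|\Lambda'\|_2^2=(1-\kappa^2)^{-f/2}$ and orthogonality,
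\[
\|E_\beta(D)-1\|_2\le C\zeta,\qquad \|\Lambda'-1\|_2\le C\kappa\sqrt f,\qquad
\Big\|\Lambda'-1-\frac\kappa2(S_1+S_2-f)\Big\|_2\le C\kappa^2f .
\]
Recall that $\kappa\le\zeta/f$, and that $D$ and $\Lambda'$ are independent. So $\Lambda$ is within $C\zeta^2/\sqrt n$ of $E_\beta(D)+\frac\kappa2(S_1+S_2-f)$ in $L^2$.

The view produced by our rule has density $\tilde\Lambda=1+\E[\bar h\mid\text{view}]\ge1/2$. Step 3 and \eqref{eq-match} give $\|\Lambda-\tilde\Lambda\|_2\le C(\zeta^2/\sqrt n+1/m)$. The Kullback--Leibler divergence is at most the chi-squared divergence, which is at most $2\|\Lambda-\tilde\Lambda\|_2^2$. This proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm-order}}

Constants may now depend on $\alpha$.

\emph{Upper bounds.} Let $T$ be the stated upper bound, rounded to an integer, with a large constant. We define two certificates.
\begin{itemize}
\item The ordered certificate sets $n=\lfloor T/(8m)\rfloor$ and $\omega=0$. It checks that every pair has at least $n$ observations, and keeps only the first $n$.
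\item The order-free certificate sets $n=T/(2m)$ and $\omega=C_0(bn+\sqrt n)$, and keeps all observations. It checks that every count lies in $[n/4,2n]$, and that the average over pairs of $(\text{count}-n)^4$ is at most $\omega^4$.
\end{itemize}
Let $N_{xa}$, $\bar Y_{xa}$ and $\hat\sigma_{xa}^2$ be the counts, sample means and sample variances of the data kept. Both certificates also check that all $\hat\sigma_{xa}^2\le2$. They issue a fixed policy if all checks pass and
\[
W:=\frac1m\sum_x\Big((\bar Y_{x1}-\bar Y_{x2})^2-\frac{\hat\sigma_{x1}^2}{N_{x1}}-\frac{\hat\sigma_{x2}^2}{N_{x2}}\Big)\le\frac{\delta^2}2 .
\]

In both cases $n$ is at least a large multiple of $\log m$. Under $b$-logging with variances at most one, the checks pass with probability at least $0.9$ when $C_0$ is large, by the Chernoff and Markov inequalities. If some variance exceeds $4$, then under any sampling rule they pass with probability at most $\sum_{j\ge n/4}e^{-c(j-1)}\le\alpha$. So assume that all variances are at most $4$, and consider any sampling rule.

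Let $M_{xa}$ be the running sum of the noises of pair $(x,a)$. Let $K_{xa}$ be $M_{xa}^2$ minus the running sum of their squares. Freeze both after $n$ observations in the ordered case, and after $\lfloor2n\rfloor$ in the order-free case. The processes $M_{xa}$, $K_{xa}$ and $M_{x1}M_{x2}$ are martingales. By Doob's inequality,
\[
\|M_{xa}\|_4\le C\sqrt n,\qquad \|K_{xa}\|_2+\|M_{x1}M_{x2}\|_2\le Cn .
\]
When the checks on the counts pass, the summand of $W$ equals
\[
g_x^2+2g_x\Big(\frac{M_{x1}}{N_{x1}}-\frac{M_{x2}}{N_{x2}}\Big)+\sum_{a}\frac{K_{xa}}{N_{xa}(N_{xa}-1)}-\frac{2M_{x1}M_{x2}}{N_{x1}N_{x2}} .
\]

Replace each count in the denominators by $n$. The terms after $g_x^2$ become martingales. These are orthogonal across contexts, since no two of them move at the same stage. Their average therefore has $L^2$ norm at most $C(\|g\|/\sqrt{nm}+1/(n\sqrt m))$. By H\"older's inequality, on the event that the checks pass, the replacement changes the average by at most $C(\|g\|\,\omega/n^{3/2}+\omega/n^2)$ in $L^1$.

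Put $e^2=1/(n\sqrt m)+\omega/n^2$. Since $\omega\le Cn$, both errors are at most $C(\|g\|e+e^2)$. By Markov's inequality, except with probability $\alpha$, either a check fails or
\[
\big|W-\|g\|^2\big|\le\|g\|^2/4+Ce^2\le\|g\|^2/4+\delta^2/4 .
\]
The last step uses the choice of $T$. If $\|g\|>\delta$, this forces $W>\delta^2/2$. If $\|g\|\le\delta$, every policy has loss at most $\delta$. So both certificates are valid. If $\|g\|\le\delta/3$, the inequality forces $W<\delta^2/2$. On nearly tied instances under $b$-logging, a policy is thus issued with probability at least $0.9-\alpha>1/2$.

\emph{Lower bounds.} We use the following null distribution. The favorites are independent fair coins and the variances are one. In each context the two means are equal to an independent level, uniform on $[-M,M]$. The data come from $b$-logging. It suffices to show that a valid certificate issues a policy with probability less than $1/2$ under this null. Validity extends to mixtures over pairs of an instance and a sampling rule.

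Suppose first that $T\le\frac12m\log m$. With probability tending to one, some context is never visited. Draw the design first, and then give one unvisited context the gap $\pm2m\delta$, with a random sign. This leaves the law of the data unchanged, and any policy issued is wrong with probability $1/2$. So any valid certificate issues a policy with probability at most $2\alpha+o(1)<1/2$.

From now on, $\bar n=T/(2m)\ge\frac14\log m$. Let $n_x$ and $n_x+d_x$ be the smaller and the larger count in context $x$. Given all these numbers, the longer samples are selected by independent fair coins. Call $x$ \emph{usable} if
\[
\bar n/4\le n_x\le2\bar n\quad\text{and}\quad \frac{d_x}{n_x+d_x}\ge\frac{b+\bar n^{-1/2}}4 .
\]
All but $o_\PP(m)$ contexts have a total count $N$ in $[3\bar n/2,\,5\bar n/2]$. Given the totals, the splits are independent binomials. By the central limit theorem, for such $N$ and large $m$, there is probability at least $1/4$ that $n_x\ge\bar n/4$ and the favorite leads by at least $2bN+\sqrt N/2$. The context is then usable. Hence at least $m/5$ contexts are usable, with probability tending to one.

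Build an alternative experiment as follows. Draw the numbers $(n_x,d_x)$ from their null law, and treat the contexts that are not usable as in the null. In each usable context, draw the gap from $\mathcal N(0,\sigma^2\zeta_x/n_x)$ with $\zeta_x=An_x\delta^2$, where $A$ is a large absolute constant. Add the gap to the mean of action 1. We consider two versions.

\emph{Version 1: $T\le c\sqrt m/\delta^2$.} Keep $\sigma=1$ and the null design, including its order. Only the variance of the difference of sample means changes, and the ordered deviations keep their law. The divergence between the views, even with the order included, is at most $\sum_x\zeta_x^2\le4A^2m\bar n^2\delta^4$. For small $c$, this is at most $1/50$.

\emph{Version 2: $T\le c\,\Phi(\delta\sqrt{\log m})$.} For small $c$, this bound implies the hypothesis of Lemma~\ref{lem-hide} in every usable context. Use the variance and the sampling rule of that lemma there. The total divergence between the views is at most
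\[
C\Big(m\bar n^3\delta^8+\frac1m\Big)\le C\Big(\frac{mb^3\delta^2}{\log^3m}+\frac{m\delta^4}{\log^2m}+\frac1m\Big)\longrightarrow0 .
\]

The data of a usable context consist of the view, the sample mean of action 2, and, in Version 1, the order. That sample mean is the uniform level plus an error, and the level is independent of the error, the gap and the rest of the data. For fixed $m$, let $M\to\infty$. In both the null and the alternative, the sample mean can then be replaced by an independent uniform variable, at a vanishing cost in total variation. We make this replacement. By Pinsker's inequality, the probabilities of issuing a policy under the null and the alternative differ by at most $1/10+o(1)$. This holds for every certificate in Version 1, and for every order-free certificate in Version 2.

It remains to show that the policy issued is bad under the alternative. Condition on the numbers $(n_x,d_x)$. With a fair coin, the gap in a usable context is related to the data only through the difference of the sample means. Their correlation is $\varrho=\sqrt{\zeta_x/V}\le1/\sqrt2$, with $V$ as in the proof of Lemma~\ref{lem-hide}. The Bayes risk is then $\sigma\sqrt A\,\delta(1-\varrho)/\sqrt{2\pi}$. By Lemma~\ref{lem-hide}(i), the joint law in Version 2 is at least half the fair-coin law with the same $\sigma$. Its Bayes risk is therefore at least half as large. Fix $A$ so that the Bayes risk is at least $10\delta$ in both versions.

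The contexts are independent, and each loss has second moment at most $A\delta^2$. By Chebyshev's inequality, the average minimal posterior risk is within $o_\PP(\delta)$ of its mean, which is at least $2\delta$. By the same inequality given the data, the loss of any policy computed from the data is within $o_\PP(\delta)$ of its posterior mean. So the probability of issuing a policy with loss at most $\delta$ tends to zero.

A valid certificate thus issues a policy with probability at most $\alpha+o(1)$ under the alternative. Under the null, this probability is at most $\alpha+1/10+o(1)<1/2$. Together with the case $T\le\frac12m\log m$, this proves both lower bounds. \qed

\end{document}
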